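# Location and Capacity Planning of Facilities with Non-Poisson Demand Using Exact Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conic formulations of congested location problems have relied on closed-form delay formulas, and therefore on Poisson demand. Ahmadi-Javid, Berman and Hoseinpour (2018) left their extension to G/G/1 queues open. This paper shows that no closed form is needed. For every single-server queue with Markovian arrivals and phase-type service times, the mean number of customers, as a function of the traffic intensity, has an exact second-order cone representation. The representation has rational coefficients and is computed in polynomial time, although the function can have exponential algebraic degree. Location and capacity planning with continuous service rates therefore has an exact mixed-integer second-order cone formulation of polynomial size whenever the demand pooled at a facility can be described with polynomially many phases. A restriction of this kind is unavoidable. If the demand zones generate independent Erlang-2 streams, every exact formulation of the congestion constraint by quadratic inequalities, convex or not, needs exponentially many variables. This lower bound uses no complexity assumption.

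**Keywords:** Service system design; Location problems with congestion; G/G/1 queues; Markovian arrival processes; Second-order cone programming; Extended formulations.

# 1 Introduction

A planner of a congested service network chooses which facilities to open, which demand zones each of them serves, and how fast each of them works. The cost of these decisions includes the customers' waiting time, which is nonlinear in both demand and capacity.

Ahmadi-Javid and Hoseinpour (2017) formulated this problem as a Mixed-Integer Second-Order Cone Program (MISOCP) for M/G/1 facilities with finitely many capacity levels. Ahmadi-Javid et al. (2018) extended the approach to continuous service rates. Both papers rearrange the Pollaczek–Khinchine formula, and both close by asking for an extension to G/G/1 queues. They identify two obstacles: there is no closed-form delay formula, and pooled non-Poisson streams no longer belong to a simple family. Recent conic models of queueing-based design also start from explicit delay expressions (Blanco & Martínez-Antón, 2026; Blanco et al., 2026).

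Convexity is not the difficulty. The G/G/1 waiting time is convex in the mean service time (Weber, 1983), and jointly convex in the mean interarrival and service times (Harel, 1990). However, a convex function need not have a conic representation.

The closest general result is due to Scheiderer (2021): every closed convex semialgebraic subset of the plane is second-order cone (SOC) representable. Combined with matrix-analytic queueing theory, it implies that some representation exists for the queues studied here. It does not provide rational data or a polynomial bound on the size. This matters because the minimal polynomial of the mean delay can have degree exponential in the number of phases, as Section 6 shows.

We work with Markovian arrival processes (MAPs) and phase-type (PH) service times. These classes are dense among stationary arrival processes and service-time distributions, respectively (Asmussen & Koole, 1993; Asmussen, 2003). The results are the following.

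1- The mean number of customers in any MAP/PH/1 queue has an exact rational SOC representation that is computable in polynomial time (Theorem 1). This removes the first obstacle.

2- The location and capacity problem has an exact MISOCP of polynomial size, with no new integer variables, whenever the pooled streams are computable in polynomial time (Theorem 2). For exponential service, small explicit formulations are available (Proposition 1).

3- For independent Erlang-2 streams from a set $J$ of zones, every exact quadratic formulation of the congestion constraint needs $\Omega(2^{|J|})$ continuous variables (Theorem 3). Thus, the second obstacle cannot be removed in general.

Several tools are borrowed. Proving that a moment relaxation is exact through a second-order Taylor remainder goes back to Helton and Nie (2010), and Lemma 2 is a quantitative relative of the local argument of Scheiderer (2021). The matrix equations of the queue are classical (Lucantoni, 1991; Rogers, 1994). Algebraic degree was used to bound the size of conic representations by Gouveia et al. (2013) and Fawzi and Safey El Din (2018).

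Section 2 introduces the model, Section 3 states the reformulation, and Section 4 treats special cases. Section 5 proves Theorem 1. Section 6 proves the lower bound, and Section 7 lists open questions.

# 2 Problem statement and mathematical modeling

A MAP of order $n$ is a pair $(D_0,D_1)$ of $n\times n$ matrices. Their sum $D$ is the irreducible generator of a phase process, and $D_1\ne0$ holds the rates of the transitions that bring an arrival. Let $\pi$ be the stationary vector of $D$, and put $d=D_1\mathbf 1$. We normalize the arrival rate to $\pi d=1$.

A PH variable $S$ of order $m$ is the absorption time of a Markov chain with initial probability vector $\beta$ and nonsingular subgenerator $B$. Put $b=-B\mathbf 1$, and normalize $E(S)=1$.

Consider the first-come-first-served single-server queue with these arrivals and with independent service times distributed as $\rho S$. Let $L(\rho)$ be its stationary mean number of customers. This function is convex and nondecreasing on $[0,1)$, with $L(0)=0$. Set $L(\rho)=+\infty$ for $\rho\ge1$.

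Let $I$ be the set of candidate facilities, and let zone $j\in J$ have demand rate $\lambda_j>0$. The binary variables $x_i$ and $y_{ij}$ open facility $i$ and assign zone $j$ to it. The continuous variable $\mu_i$ is its service rate. Write $y_i=(y_{ij})_{j\in J}$ and $\Lambda_i=\sum_j\lambda_jy_{ij}$. With nonnegative cost coefficients, the design problem is

$$\min\ \sum_{i\in I}\Big(ec_i\,x_i+sc_i\,\mu_i+wc_i\,L_{i,y_i}(\Lambda_i/\mu_i)+\sum_{j\in J}tc_{ij}\lambda_jy_{ij}\Big) \tag{1}$$

s.t.

$$\sum_{i\in I}y_{ij}=1,\qquad y_{ij}\le x_i,\qquad \underline\mu_ix_i\le\mu_i\le\overline\mu_ix_i,\qquad x_i,y_{ij}\in\{0,1\}. \tag{2}$$

Here $0/0=0$, and $L_{i,y_i}$ is the function $L$ for the normalized arrival stream and service time of facility $i$. Three ways of pooling demand are considered.

**Case 1.** Facility $i$ receives a fixed unit-rate MAP run at speed $\Lambda_i$, so $L_{i,y_i}=L_i$. This is the usual scale model of G/G/1 design (Fridgeirsdottir & Chiu, 2005).

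**Case 2.** The MAP and the PH distribution are computable from $(i,y_i)$ in polynomial time. One example is the superposition of Poisson zones whose intensities depend on a common finite Markov environment. Another is the superposition of independent MAPs of bounded order from a fixed number of types, where the pooled phase counts the zones of each type in each phase.

**Case 3.** The zones generate arbitrary independent MAPs. The pooled stream then has exponentially many phases.

All data are rational. Throughout, "poly" denotes a fixed polynomial in the input length, which may change from line to line.

# 3 MISOCP reformulation

The main result concerns a single queue.

**Theorem 1.** A deterministic polynomial-time algorithm, given $(D_0,D_1,\beta,B)$, produces a system of linear and three-dimensional SOC constraints with rational coefficients whose projection onto two of its variables is exactly

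$$\{(\rho,z):\ 0\le\rho<1,\ z\ge L(\rho)\}. \tag{3}$$

For each point of (3), the auxiliary variables can be chosen with absolute values at most $2^{\rm poly}(1+z)$.

The proof is given in Section 5. The next theorem applies it to the network.

**Theorem 2.** In Case 1, the model (1)–(2) can be transformed in polynomial time into an equivalent rational MISOCP whose only integer variables are $x$ and $y$. The same holds in Case 2 when a rational upper bound is imposed on the mean number of customers at each facility.

**Proof.** Replace $L_{i,y_i}(\Lambda_i/\mu_i)$ in (1) by a variable $z_i$, and add

$$\sum_{j\in J}\lambda_jy_{ij}^2\le\rho_i\mu_i,\qquad \rho_i\ge 0,\qquad z_i\ge L_{i,y_i}(\rho_i). \tag{4}$$

The first inequality is the hyperbolic constraint of Ahmadi-Javid et al. (2018). For binary $y$ it says that $\rho_i\ge\Lambda_i/\mu_i$. Since $L_{i,y_i}$ is nondecreasing, the new model is equivalent to the old one. In Case 1, Theorem 1 represents the last inequality.

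In Case 2, Theorem 1 gives a polynomial-time map from $y_i$ to a conic system. Pad this system to a fixed format: linear equations with integer coefficients of fixed bit length, in variables that lie in a fixed product of cones. The bound on $z_i$ allows all these variables to be bounded.

A Boolean circuit of polynomial size computes the bits of the coefficients from $y_i$. As in Yannakakis (1991), represent a NOT gate by $w=1-u$, and an AND gate by $\max\{0,u+v-1\}\le w\le\min\{u,v\}$. When $y_i$ is binary, these linear constraints force every gate variable to its correct binary value. Each remaining nonlinear term is the product of such a bit and a bounded variable, and four linear inequalities describe it exactly. ∎

**Remark 1.** If $wc_i>0$, the cost of any feasible design supplies the bound needed in Case 2. Closest-assignment constraints can be added unchanged. By Little's law, an upper limit $c$ on the mean sojourn time is the linear constraint $z_i\le c\Lambda_i$.

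# 4 Simplified formulations for special cases

For renewal arrivals and exponential service, the representation can be written by hand.

**Proposition 1.** Consider a GI/M/1 queue whose unit-mean interarrival time $T$ has Laplace transform $A$. For $\rho,z\ge0$, the constraint $z\ge L(\rho)$ is equivalent to

$$zA(1/z)\le z-\rho, \tag{5}$$

where the left side is zero at $z=0$. For an Erlang mixture $A(s)=\sum_lp_l(1+t_ls)^{-k_l}$, this is the SOC-representable system

$$\rho+\sum_lp_lv_l\le z,\qquad z^{k_l+1}\le v_l(z+t_l)^{k_l},\qquad v_l\ge0 .$$

**Proof.** The classical solution is $L=\rho/(1-\omega)$, where $\omega\in(0,1)$ solves $\omega=A((1-\omega)/\rho)$ (Asmussen, 2003). Hence $\rho=L(1-A(1/L))$. The function $z(1-A(1/z))=E[z(1-e^{-T/z})]$ increases strictly from 0 to 1, which gives (5). The second system follows by substitution, and its nonlinear constraints are geometric-mean inequalities. ∎

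For example, the Erlang-2 case is the single constraint $z^3\le(z-\rho)(z+\tfrac12)^2$.

# 5 Construction of the conic representation

A function on a bounded interval is called *representable* if a rational system of linear and three-dimensional SOC constraints that projects onto its epigraph can be computed in polynomial time.

Section 5.1 represents small implicit perturbations of $x^2$. Section 5.2 cuts a strongly convex implicit function into polynomially many such pieces. Sections 5.3 and 5.4 apply this to the queue.

## 5.1 Representation of a fixed point

**Lemma 1.** Representability is preserved by sums, positive rational scaling, rational affine changes of the variable, and addition of rational affine functions. Moreover:

(a) A convex function is representable if it is representable on each of polynomially many intervals that cover its domain.

(b) If $f$ is nonnegative, nondecreasing and representable on $[0,c]$ or $[0,c)$, then so is $x^kf(x)$ for any nonnegative integer $k\le{\rm poly}$.

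**Proof.** The first assertions are standard (Ben-Tal & Nemirovski, 2001). Multiply the constant terms in a representation of $f$ by a new variable $\theta\ge0$. For $\theta>0$, the resulting system says that $z\ge\theta f(x/\theta)$. For $\theta=0$, its solutions are recession directions, so they satisfy $x=0$ and $z\ge0$, and the origin is one of them.

For (a), homogenize each piece in this way, require the weights $\theta$ to sum to one, and add up the pairs $(x,z)$. This describes the convex hull of the epigraphs of the pieces, which is the full epigraph.

For (b) with $k=1$, take $x$ as the weight, and impose $y\ge x^2$ and $z\ge z'\ge xf(y/x)$. By monotonicity, the least feasible $z$ is $xf(x)$. Each repetition adds a constant number of constraints. ∎

For a polynomial or power series $q=\sum_\alpha q_\alpha\xi^\alpha$, define

$$\|q\|=\sum_\alpha(1+|\alpha|)^2|q_\alpha| .$$

This norm is submultiplicative. On the cube $\|\xi\|_\infty\le1$, it bounds both $|q|$ and the Lipschitz constant of $q$ for the maximum norm. For vectors and matrices of series, the norms of the entries are added.

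**Lemma 2.** Let $G_0$ and $G=(G_1,\dots,G_N)$ be rational polynomials in $\xi=(x,r)\in\mathbb R^{1+N}$, with $\|G_0\|\le\frac1{10}$ and $\|G\|\le\frac1{10}$. Suppose that $N$, the degrees and the description lengths are at most poly. For $|x|\le1$, let $r(x)$ be the unique fixed point of the contraction $G(x,\cdot)$ in $[-1,1]^N$. Then

$$f(x)=x^2+G_0(x,r(x))$$

is representable on $[-1,1]$.

**Proof.** Introduce a variable $\mathcal E[\xi^\alpha]$ for each monomial that occurs below, set $\mathcal E[1]=1$, and extend $\mathcal E$ linearly. Write $\xi_0=x$ and $\bar\xi=(\bar x,\bar r)=\mathcal E[\xi]$. With $|\cdot|$ denoting Euclidean length, impose

$$|\bar\xi_i|\le1,\qquad \bar\xi_i^{\,2}\le\mathcal E[\xi_i^2],\qquad \mathcal E[r-G]=0,\qquad \mathcal E\big[|r|^2-|G|^2\big]=0,\qquad z\ge\mathcal E[x^2+G_0]. \tag{6}$$

Next, take each monomial $\xi_{i_1}\cdots\xi_{i_k}$ of $G_0,\dots,G_N$ or $|G|^2$, and each pair of positions $a<b$. With $w_a=\xi_{i_1}\cdots\xi_{i_{a-1}}$, impose for all four choices of signs

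$$\mathcal E\big[(1\pm w_a)(\xi_{i_a}\pm\xi_{i_b}-t)^2\big]\ge0\qquad\text{for all }t\in\mathbb R. \tag{7}$$

Nonnegativity of a quadratic in $t$ is one three-dimensional SOC constraint on its coefficients. The system therefore has polynomial size.

Evaluation at $(x,r(x))$ satisfies (6)–(7) whenever $z\ge f(x)$. It remains to show that every solution satisfies $z\ge f(\bar x)$.

Put $\delta_i=\xi_i-\bar\xi_i$, $\Delta_i=\mathcal E[\delta_i^2]\ge0$, and $\Delta=\sum_{i=0}^N\Delta_i$. The identity

$$(1\pm w)(\delta_i+\delta_j)^2+(1\mp w)(\delta_i-\delta_j)^2=2\delta_i^2+2\delta_j^2\pm4w\delta_i\delta_j$$

and (7) give $|\mathcal E[w_a\delta_{i_a}\delta_{i_b}]|\le\Delta$. For the monomial $q=\xi_{i_1}\cdots\xi_{i_k}$, telescoping twice gives

$$q(\xi)-q(\bar\xi)-\nabla q(\bar\xi)\cdot\delta=\sum_{a<b}w_a\,\delta_{i_a}\delta_{i_b}\prod_{l>a,\ l\ne b}\bar\xi_{i_l}.$$

Consequently,

$$|\mathcal E[q]-q(\bar\xi)|\le\|q\|\,\Delta\qquad\text{for }q\in\{G_0,\dots,G_N,|G|^2\}. \tag{8}$$

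The first equation in (6) now gives $\|\bar r-G(\bar\xi)\|_1\le\Delta/10$. By contraction, $\|\bar r-r(\bar x)\|_1\le\Delta/9$. The second equation gives

$$\Delta-\Delta_0=\mathcal E\big[|G|^2\big]-|\bar r|^2\le\frac{\Delta}{100}+|G(\bar\xi)|^2-|\bar r|^2\le\frac{\Delta}{100}+\frac{2\Delta}{10}.$$

Thus $\Delta_0\ge0.79\,\Delta$. Applying (8) to $G_0$, we obtain

$$z\ge\bar x^2+\Delta_0+G_0(\bar\xi)-\frac{\Delta}{10}\ge f(\bar x)+\Delta_0-\frac{\Delta}{10}-\frac{\Delta}{90}\ge f(\bar x).\qquad ∎$$

## 5.2 Implicitly defined convex functions

From now on, all intervals have rational endpoints of polynomial length. The *disc* of an interval $[c-h,c+h]$ is the complex disc $|\rho-c|\le4h$. It contains the disc of every subinterval.

Call a real function on an interval *tame* if the following two conditions hold.

- A partition of the interval can be computed in polynomial time such that the function extends holomorphically to the disc of each piece, with modulus at most $2^{\rm poly}$.
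- Its values at rational points can be computed in time polynomial in the input length and the required number of bits.

By finite differences and Cauchy's estimates, polynomially many Taylor coefficients of a tame function can also be computed to polynomially many bits. Sums and products of polynomially many tame functions are tame, and so are determinants of polynomial order with tame entries. Derivatives are tame after one further bisection.

We use two standard facts about a rational polynomial of polynomial size. Its distinct roots are at least $2^{-\rm poly}$ apart (Basu et al., 2006), and they can be approximated in polynomial time (Pan, 2002).

We also use the following *bisection rule*. Let $Z$ be a set of such roots, all at distance at least $2^{-\rm poly}$ from the interval, and let $1\le R\le{\rm poly}$. Bisect a piece $[c-h,c+h]$ when ${\rm dist}(c,Z)<Rh$, keep it when this distance exceeds $2Rh$, and do either in between. At each depth only $O(R|Z|)$ pieces are bisected, and the depth is at most poly. The rule therefore ends with polynomially many pieces, each with ${\rm dist}(c,Z)\ge Rh$.

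**Lemma 3.** If $f$ is tame and $|f|\ge2^{-\rm poly}$ on its interval, the partition can be chosen so that $|f(\rho)/f(c)-1|\le\frac1{40}$ on every disc. In particular, $1/f$ is tame.

**Proof.** On a given piece, choose a rational polynomial $F$ of degree $k\le{\rm poly}$ that approximates $f$ on $|\rho-c|\le2h$ to within $10^{-3}$ times the lower bound for $|f|$. On the piece we have $|F|\ge2^{-\rm poly}$, and near it $|F'|\le2^{\rm poly}$. Hence the roots $\zeta$ of $F$ are at distance at least $2^{-\rm poly}$ from the piece.

Bisect twice, so that the new discs lie in the region of approximation. Then apply the bisection rule to the roots of $F$ with $R=400(k+1)$. On each final disc,

$$\frac{F(\rho)}{F(c)}=\prod_\zeta\Big(1+\frac{\rho-c}{c-\zeta}\Big)$$

differs from 1 by at most $e^{1/100}-1$. The bound for $f$ follows. ∎

**Proposition 2.** Let $\Phi:\mathbb R^{1+N}\to\mathbb R^N$ and $F:\mathbb R^{1+N}\to\mathbb R$ be rational polynomial maps in $(\rho,u)$, of polynomial degree and length. Let $\Phi$ be at most quadratic in $u$, and let $F$ be affine in $u$. Suppose that $u(\rho)$ is tame on an interval and that, on this interval, $f(\rho)=F(\rho,u(\rho))$ and $u$ satisfy

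$$\Phi(\rho,u(\rho))=0,\qquad|\det\Phi_u(\rho,u(\rho))|\ge2^{-\rm poly},\qquad f''(\rho)\ge2^{-\rm poly}.$$

Then $f$ is representable on the interval.

**Proof.** Put $\mathcal J(\rho)=\Phi_u(\rho,u(\rho))$. By Cramer's rule and Lemma 3, $\mathcal J^{-1}$ is tame. Choose a partition that works for $u$ and $\mathcal J^{-1}$ and satisfies Lemma 3 for $f''$. By Lemma 1(a), it suffices to treat one piece.

Rescale the piece to $x\in[-1,1]$. The $k$th Taylor coefficients of $u$ and $\mathcal J^{-1}$ are then at most $2^{\rm poly}4^{-k}$. For any small rational $\eta>0$, we can therefore compute rational polynomials $U(x)$ and $H(x)$, of degree ${\rm poly}+O(\log(1/\eta))$, such that

$$\|U-u\|\le\eta^2,\qquad\|H-\mathcal J^{-1}\|\le\eta^2 .$$

Define

$$G(x,r)=r-\eta^{-1}H(x)\,\Phi\big(x,U(x)+\eta r\big).$$

Let $e=U-u$, and let $\Phi_2$ be the part of $\Phi$ that is quadratic in $u$. Expanding around the solution $u(x)$ gives

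$$G=(\mathbb I-H\mathcal J)r-\eta^{-1}H\mathcal Je-\eta^{-1}H\,\Phi_2(x,e+\eta r).$$

Hence $\|G\|\le2^{\rm poly}\eta$, where the polynomial does not depend on $\eta$. Moreover, $r(x)=(u(x)-U(x))/\eta$ is a fixed point in the unit cube.

Write $f=\sum_kf_kx^k$, where $f_2\ge2^{-\rm poly}$. Lemma 3 and Cauchy's estimates give $k(k-1)|f_k|\le4^{2-k}f_2/20$ for $k\ge3$. It follows that $\|\sum_{k\ge3}f_kx^k\|\le f_2/20$. We also have $\|F(x,U+\eta r)-f(x)\|\le2^{\rm poly}\eta$.

Choose rationals $\hat f_0,\hat f_1,\hat f_2$ within $\eta$ of $f_0,f_1,f_2$, and set

$$G_0(x,r)=\frac{F(x,U(x)+\eta r)-\hat f_0-\hat f_1x}{\hat f_2}-x^2 .$$

For a suitable $\eta=2^{-\rm poly}$, both $\|G\|$ and $\|G_0\|$ are at most $1/10$. The identity

$$f(x)=\hat f_0+\hat f_1x+\hat f_2\big(x^2+G_0(x,r(x))\big)$$

holds exactly, so Lemma 2 applies. ∎

The approximations in this proof only select coordinates. They introduce no error into the represented function.

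## 5.3 Equations of the queue

For Lemmas 4 and 5, choose the time unit so that service has mean one and the arrival matrices are $\rho D_0$ and $\rho D_1$. Let the row vector $g(\rho)$ be the stationary distribution of the arrival phase given that the system is empty, with $g(0)=\pi$.

Let the rational column vector $a$ solve $Da=\mathbf 1-d$ and $\pi a=0$. Define the rational number

$$\sigma^2=\sum_{i,j}\pi_i\Big(D_0(i,j)(a_j-a_i)^2+D_1(i,j)\,E(S+a_j-a_i)^2\Big)\ \ge\ {\rm var}(S)>0 .$$

The next lemma is a form of the classical mean-value formula (Lucantoni, 1991).

**Lemma 4.** For $0\le\rho<1$,

$$L(\rho)=\rho-\frac{\rho E(S^2)}2+\frac{\rho\sigma^2}{2(1-\rho)}+g(\rho)\,a. \tag{9}$$

**Proof.** Let $V$ be the stationary workload, which has finite moments of all orders. Let $Y$ be $V$ plus the entry of $a$ at the current arrival phase. The drift of $Y$ is $\rho-1_{\{V>0\}}$. The mean drift of $Y^2$ vanishes, and $\Pr\{V=0\}=1-\rho$. Hence

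$$0=2(1-\rho)\big(ga-E(V)\big)+\rho\sigma^2 .$$

Splitting the workload between the waiting customers and the customer in service gives $E(V)=L-\rho+\rho E(S^2)/2$. Together these equations give (9). ∎

Suppose that the system holds one customer, in service phase $k$, and that the arrival phase is $i$. Let $\Psi_{(i,k),j}$ be the probability that the system first empties in arrival phase $j$. Observed only while the system is empty, the arrival phase has generator $\rho C$, where

$$C=D_0+(D_1\otimes\beta)\Psi .$$

Starting from workload $t$, the phase at the first emptying has transition matrix $e^{\rho Ct}$. To see this, give the initial work the lowest priority, which does not affect the emptying time. Thus $\Psi=\int_0^\infty(\mathbb I\otimes e^{Bt}b)\,e^{\rho Ct}\,dt$. Integration by parts gives the first of the equations

$$\mathbb I\otimes b+(\mathbb I\otimes B)\Psi+\rho\Psi C=0,\qquad gC=0,\qquad\Psi\mathbf 1=\mathbf 1,\qquad g\mathbf 1=1. \tag{10}$$

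Use the last two equations to eliminate the last columns of $\Psi$ and $g$. The last columns of the first two equations then become redundant. What remains is a square system $\Phi(\rho,u)=0$ that is quadratic in the remaining entries $u$.

**Lemma 5.** The solution $u(\rho)$ extends to a tame function on $[0,1]$. On this interval $|\det\Phi_u|\ge2^{-\rm poly}$, and every entry of $g$ is at least $2^{-\rm poly}$.

**Proof.** There are no unknowns when $n=1$, so let $n\ge2$.

*Step 1: the spectrum of $C$.* Let $\theta=\max_i|D_0(i,i)|$. We have $C=D_0+D_1E(e^{\rho CS})$, and the diagonal entries of $E(e^{\rho CS})$ are at least $E(e^{-\theta S})$. This is a positive rational of polynomial length. Hence $C_{ij}\ge2^{-\rm poly}D_{ij}$ for $i\ne j$.

All entries of the stochastic matrix $(\mathbb I+C/(2\theta))^n$ are therefore at least $2^{-\rm poly}$. This proves the bound on $g$. By Doeblin's bound, it also shows that zero is a simple eigenvalue of $C$, and that the other eigenvalues $\gamma_1,\dots,\gamma_{n-1}$ have real parts at most $-2^{-\rm poly}$.

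*Step 2: the complementary spectrum.* Define

$$K=\mathbb I\otimes B+\rho\Psi(D_1\otimes\beta),\qquad M=\begin{pmatrix}\rho D_0&\rho D_1\otimes\beta\\-\mathbb I\otimes b&-\mathbb I\otimes B\end{pmatrix}.$$

From (10),

$$M\begin{pmatrix}\mathbb I\\\Psi\end{pmatrix}=\begin{pmatrix}\mathbb I\\\Psi\end{pmatrix}\rho C,\qquad(-\Psi,\ \mathbb I)\,M=-K\,(-\Psi,\ \mathbb I). \tag{11}$$

The spectrum of $M$ is thus the union of the spectra of $\rho C$ and $-K$.

The off-diagonal entries of $K$ are nonnegative. For the positive vector $v=\mathbf 1\otimes(-B)^{-1}\mathbf 1$, we have $Kv\le-\frac12\mathbf 1$ whenever $\rho$ is below a threshold $\rho_0=2^{-\rm poly}$. For these $\rho$, the eigenvalues of $K$ have real parts at most $-2^{-\rm poly}$.

Now let $0<\rho<1$. Up to the signs of its rows, $M$ is a generator with one closed class. Its kernel is therefore spanned by $\mathbf 1$, and diagonal dominance excludes nonzero imaginary eigenvalues. The left null vector $(\pi,\,-\rho\pi D_1\otimes\beta(-B)^{-1})$ has inner product $1-\rho\neq0$ with $\mathbf 1$, so the eigenvalue zero is algebraically simple.

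It follows that the number of eigenvalues of $M$ in the open right half-plane is constant on $(0,1)$. It equals $nm$ for small $\rho$, and none of these eigenvalues comes from $\rho C$. Hence every eigenvalue $\kappa$ of $K$ has negative real part throughout $[0,1)$. Treating $\rho\le\rho_0$ and $\rho>\rho_0$ separately, we obtain

$${\rm Re}(\kappa+\rho\gamma_l)\le-2^{-\rm poly}. \tag{12}$$

*Step 3: the Jacobian.* The matrix $\Phi_u$ is block triangular. Its diagonal blocks are $X\mapsto KX+\rho XC$ on matrices with $X\mathbf 1=0$, and $v\mapsto vC$ on row vectors with $v\mathbf 1=0$. Their eigenvalues are the numbers $\kappa+\rho\gamma_l$ and $\gamma_l$. This proves the determinant bound on $[0,1)$.

By (11), the graph of $\Psi$ is a spectral subspace of $M$, so $u$ is continuous on $[0,1)$. The implicit function theorem makes it analytic, with a bounded derivative. It therefore extends to $\rho=1$, where the determinant bound and (12) persist. Thus $u$ is holomorphic in a neighborhood of $[0,1]$.

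*Step 4: tameness.* The polynomial $p(s)=\det(s\mathbb I-\rho C)/s$ is a monic factor of $\chi(\rho,s)=\det(s\mathbb I-M)$. The branch points of its coefficients lie among the zeros of the discriminant, with respect to $s$, of the square-free part of $\chi$. This discriminant is a nonzero rational polynomial of polynomial size.

Let $Z$ consist of its zeros outside $[0,1]$. By root separation, applied to the discriminant times $\rho(1-\rho)$, they are at distance at least $2^{-\rm poly}$ from $[0,1]$. Apply the bisection rule with $R=5$.

The remaining zeros in any resulting disc lie on $[0,1]$. Loops around them can be drawn inside the neighborhood found in Step 3, so the coefficients of $p$ continue to single-valued functions on the disc. These functions are bounded by $2^{\rm poly}$, because the roots of $p$ are eigenvalues of $M$.

At a real point, the roots of $p$ are the $n-1$ roots of $\chi/s$ with the smallest real parts. By (12), they can be identified and approximated in polynomial time. The coefficients of $p$ are therefore tame.

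Let $\Pi$ be the orthogonal projector with kernel spanned by $\mathbf 1$, and split $\Pi\,p(M)=(P_1,P_2)$ after column $n$. The columns of $p(\rho C)$ are multiples of $\mathbf 1$, so (11) gives

$$P_1+P_2\Psi=0,\qquad(-\Psi,\ \mathbb I)P_2=p(-K).$$

By (12), $|\det p(-K)|\ge2^{-\rm poly}$. Since all entries involved are at most $2^{\rm poly}$, the least singular value of $P_2$ is at least $2^{-\rm poly}$. Lemma 3 now shows that $\Psi=-(P_2^TP_2)^{-1}P_2^TP_1$ is tame. Finally, $g$ solves a linear system with tame entries and determinant $\pm\prod_l\gamma_l$, so it is tame as well. ∎

**Lemma 6.** For $0<\rho<1$, we have $L''(\rho)\ge2^{-\rm poly}\rho^{n-1}(1-\rho)$.

**Proof.** Return to unit arrival rate. Then $L(\rho)=\rho+E\,W(\rho)$, where the stationary waiting time

$$W(\rho)=\sup_{k\ge0}\sum_{l=1}^k(\rho S_l-T_l)$$

is convex in $\rho$ on every sample path. Here $S_l$ and $T_l$ are the earlier service requirements and interarrival times, counted backward.

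Suppose that, at parameter $\rho$, the preceding customer does not wait and $T_1\ge\rho S_1$. Then $W(\rho)=0$, and

$$W(\rho+h)-2W(\rho)+W(\rho-h)\ge\big((\rho+h)S_1-T_1\big)^+ .$$

On all other sample paths, the left side is nonnegative.

Given the history up to the preceding arrival, $T_1$ has density $\varphi_i(t)=(e^{D_0t}d)_i$, where $i$ is the phase just after that arrival. Divide by $h^2$ and apply Fatou's lemma to obtain

$$L''(\rho)\ge\tfrac12\Pr\{W=0\}\,\min_iE\big[S^2\varphi_i(\rho S)\big].$$

By Lemma 5, $\Pr\{W=0\}=(1-\rho)\,gd\ge2^{-\rm poly}(1-\rho)$.

For each $i$, irreducibility gives some $k<n$ with $((D_0+\theta\mathbb I)^kd)_i>0$. Since $D_0+\theta\mathbb I$ is nonnegative, $\varphi_i(t)\ge2^{-\rm poly}t^ke^{-\theta t}$. The claim follows because $E(S^{k+2}e^{-\theta S})$ is a positive rational of polynomial length. ∎

## 5.4 Proof of Theorem 1

By (9), $L=\psi+\sigma^2/(2(1-\rho))$, where $\psi$ is affine in $(\rho,u)$ and tame on $[0,1]$. We divide the domain into three intervals.

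*Heavy traffic.* Choose $\varepsilon=2^{-\rm poly}\le\frac14$ with $\sigma^2/\varepsilon^3\ge1+\max|\psi''|$. On $[1-\varepsilon,1)$, put $t=(\rho-1+\varepsilon)/\varepsilon$. Then

$$L=\Big[\psi+\frac{\sigma^2}{2\varepsilon}(1+t+t^2)\Big]+\frac{\sigma^2}{2\varepsilon}\,t\cdot\frac{t^2}{1-t}.$$

The bracket has second derivative at least one in $\rho$, so Proposition 2 represents it. The epigraph of $t^2/(1-t)$ is given by one hyperbolic constraint, so Lemma 1(b) represents the last term.

For the other two intervals, add the unknown $1/(1-\rho)$ and its defining equation to the system $\Phi=0$. The enlarged solution is tame on $[0,1-\varepsilon]$, the determinant bound persists, and $L$ becomes affine in $(\rho,u)$.

*Light traffic.* Here $L''$ may vanish at zero. The vector $u(0)$ is rational, since $\Psi(0)=\mathbb I\otimes\mathbf 1$ and $g(0)=\pi$. The Taylor coefficients of $u$ at zero are found by successive linear solves with the fixed matrix $\Phi_u(0,u(0))$. The denominator of the $l$th coefficient divides the $O(l)$th power of a fixed integer of polynomial length. Hence the coefficients up to order $n+1$ can be computed exactly in polynomial time.

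By Lemma 6, the function $L(\rho)-L'(0)\rho$ has a positive leading coefficient, of some order $k+2$ with $0\le k\le n-1$. Put

$$f(\rho)=\rho^{-k}\big(L(\rho)-L'(0)\rho\big).$$

Write $u=U_0(\rho)+\rho^k\tilde u$, where $U_0$ collects the Taylor terms of degree less than $k$. Then $\tilde u$ solves the polynomial system

$$\rho^{-k}\,\Phi\big(\rho,\,U_0(\rho)+\rho^k\tilde u\big)=0,$$

whose Jacobian is again $\Phi_u$. By the maximum principle, $\tilde u$ is tame on the piece that contains zero. The function $f$ is a polynomial in $(\rho,\tilde u)$ that is affine in $\tilde u$.

We have $f(0)=f'(0)=0$, $f''(0)\ge2^{-\rm poly}$, and $|f'''|\le2^{\rm poly}$ on this piece. Hence $f''\ge f''(0)/2$ on some interval $[0,\varepsilon']$ with $\varepsilon'=2^{-\rm poly}\le\frac14$. There $f$ is nonnegative and nondecreasing, and Proposition 2 represents it. Lemma 1(b) then represents $L=L'(0)\rho+\rho^kf$.

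*Intermediate traffic.* On $[\varepsilon',1-\varepsilon]$, Lemma 6 gives $L''\ge2^{-\rm poly}$, and Proposition 2 applies directly.

Lemma 1(a) joins the three intervals. In the feasible solutions exhibited above, each auxiliary variable is a monomial evaluated in the unit cube, or an argument or value of one of the summands, multiplied by weights in $[0,1]$. All summands are bounded by $2^{\rm poly}$, except the nonnegative term with the pole, which is at most $z+2^{\rm poly}$. This gives the stated bound. ∎

# 6 A lower bound for independent demand streams

In Case 3, with MAPs of bounded order, the proof of Theorem 2 gives an exact MISOCP of size $2^{O(|J|)}\,{\rm poly}$. This section shows that exponential growth is necessary.

A *quadratic formulation* of a set is a finite system of polynomial equations and inequalities of degree at most two that projects onto the set. Its coefficients may be arbitrary real numbers, it need not be convex, and it may have any number of integer variables. Every MISOCP is of this form.

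**Lemma 7.** If the epigraph of a real-analytic function $f$ on an interval has a quadratic formulation with $N$ continuous variables, then $f$ is algebraic of degree at most $2^{O(N)}$.

**Proof.** The integer variables take countably many values. For one of them, the projection of the remaining system contains uncountably many points of the graph of $f$. These are boundary points of that projection, because it lies inside the epigraph.

Eliminating one block of at most $N$ variables from quadratic conditions gives a description by finitely many polynomials of degree $2^{O(N)}$ (Basu et al., 2006, Theorem 14.16). At each boundary point, one of these nonzero polynomials vanishes. One of them therefore vanishes at uncountably many points of the graph, and by analyticity on all of it. ∎

**Theorem 3.** Let zones $j=1,\dots,|J|$ generate independent renewal streams with Erlang-2 interarrival times of phase rate $\nu_j=2^{j-1}$. Assign all zones to one exponential server of rate $\mu$. The mean number of customers $L$ has algebraic degree at least

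$$3^{\,2^{|J|-1}-1}$$

over $\mathbb C(\mu)$. Consequently, every quadratic formulation of $z\ge L$ on a nondegenerate interval of stable service rates has $\Omega(2^{|J|})$ continuous variables.

**Proof.** By Lemmas 4 and 5, $L$ is analytic on the stable range. By Lemma 7, it suffices to prove the degree bound, and we may take $\mu$ large.

For $X\subseteq J$, write $\nu(X)=\sum_{j\in X}\nu_j$, and put $\nu=\nu(J)$. Let $\epsilon^X\in\{\pm1\}^J$ have entries $-1$ exactly on $X$. The numbers $c_X=\nu-2\nu(X)$ are distinct odd integers, and $c_{J\setminus X}=-c_X$.

*Step 1: a linear system for $L$.* The arrival phase is a vector $x\in\{0,1\}^J$. In the original time unit, the pooled matrix $D_0+w^2D_1$ is the Kronecker sum of the matrices

$$\nu_j\begin{pmatrix}-1&1\\w^2&-1\end{pmatrix}.$$

It has the eigenvector $\bigotimes_j(1,\epsilon_j^Xw)^T$ with eigenvalue $c_Xw-\nu$.

Let $P(s)$ be the generating function of the stationary number of customers, written as a row vector indexed by phase. The balance equations give

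$$P(s)\big[D_0+sD_1-\mu(1-1/s)\mathbb I\big]=-\mu(1-1/s)(1-\rho)\,g. \tag{13}$$

For $X\ne\emptyset$, the cubic

$$q_X(w)=c_Xw^3-(\nu+\mu)w^2+\mu$$

has a root $w_X\in(0,1)$, because $q_X(0)>0>q_X(1)$. Put $\hat g(t)=\sum_xg_x\prod_jt_j^{x_j}$. Multiplying (13) at $s=w_X^2$ by the eigenvector gives

$$\hat g(w_X\epsilon^X)=0\quad(X\ne\emptyset),\qquad\text{while}\qquad\hat g(\mathbf 1)=1. \tag{14}$$

Expand $\hat g(t)=\sum_{Y\subseteq J}\alpha_Y\prod_j\frac{1+\epsilon_j^Yt_j}{2}$. Put $w_\emptyset=1$ and $\tau_X=(1-w_X)/(1+w_X)$. Then (14) becomes

$$A\alpha=e_\emptyset,\qquad A_{XY}=\tau_X^{|X\triangle Y|},$$

where $e_\emptyset$ is a unit vector and $0^0=1$. With $h=1/(2\mu)$, the number $\tau_X=h\nu(X)+O(h^2)$ is analytic in $h$. In particular, $A\to\mathbb I$ as $\mu\to\infty$.

For these streams, the vector in Lemma 4 is $a_x=\frac12\sum_j(x_j-\frac12)$. Hence $ga=-\frac14\ell\alpha$, where $\ell_Y=1$ if $|Y|=1$ and $\ell_Y=0$ otherwise. The other terms of (9) are rational in $\mu$. Thus $L$ and $\ell\alpha$ have the same degree.

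*Step 2: every equation contributes.* Let $\eta=\ell A^{-1}$. We claim that $\eta_X$ is not identically zero for any $X\ne\emptyset$.

We have $A_{XY}=O(h^{|X\triangle Y|})$. By the Neumann series and the triangle inequality, $A^{-1}$ satisfies the same estimate. Therefore $\eta_X=\bar\eta_Xh^{|X|-1}+O(h^{|X|})$ for some constants $\bar\eta_X$.

For $Y\ne\emptyset$, compare the terms of order $h^{|Y|-1}$ in column $Y$ of $\eta A=\ell$. This gives the triangular system

$$\sum_{\emptyset\ne X\subseteq Y}\bar\eta_X\,\nu(X)^{|Y|-|X|}=\ell_Y .$$

Its solution is $\bar\eta_X=(-\nu(X))^{|X|-1}\ne0$. Indeed, for $|Y|\ge2$, the sum $\sum_{X\subseteq Y}(-1)^{|X|}\nu(X)^{|Y|-1}$ is a $|Y|$-fold finite difference of a polynomial of degree $|Y|-1$, so it vanishes.

*Step 3: the Galois group.* Since $q_{J\setminus X}(w)=q_X(-w)$, we keep one cubic for each pair $\{X,J\setminus X\}$ with $X\ne\emptyset,J$. There are $k=2^{|J|-1}-1$ such cubics. Each is irreducible over $\mathbb C(\mu)$, because it is linear in $\mu$ with coprime coefficients. Its discriminant is

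$$\mu\big(4(\nu+\mu)^3-27c_X^2\mu\big).$$

The second factor has simple nonzero roots, since $0<c_X^2<\nu^2$. Different values of $c_X^2$, including $\nu^2$, give disjoint sets of roots.

A small loop around one of these roots thus transposes two roots of $q_X$ and fixes the roots belonging to all other pairs. By irreducibility, the conjugates of this transposition generate the symmetric group $\mathfrak S_3$ on the roots of $q_X$. The Galois group of all the cubics together therefore contains the direct product $\mathfrak S_3^{\,k}$.

*Step 4: the stabilizer.* The roots of $q_X$ are $w_X$, $-w_{J\setminus X}$, and a third root $\tilde w_X\sim\mu/c_X$. The transposition $\sigma_X$ of the first two only exchanges two equations of (14). Hence it fixes $\ell\alpha$.

Now transpose $w_X$ and $\tilde w_X$ instead. Only row $X$ of $A$ changes, and the new row tends to $((-1)^{|X\triangle Y|})_Y$ as $\mu\to\infty$. The limiting matrix is nonsingular, and the new solution satisfies $\tilde\alpha_X\to\pm1$. Therefore $(A\tilde\alpha)_X\to\pm1$, and by Step 2,

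$$\ell\tilde\alpha-\ell\alpha=\eta\,(A\tilde\alpha-e_\emptyset)=\eta_X\,(A\tilde\alpha)_X\not\equiv0 .$$

The stabilizer of $\ell\alpha$ in $\mathfrak S_3^{\,k}$ thus contains every $\sigma_X$, but it contains no full factor $\mathfrak S_3$.

Suppose that one of its elements had an $X$-component outside $\{1,\sigma_X\}$. Conjugating $\sigma_X$ by that element would give a second transposition in the same factor, and hence the whole factor. This is impossible. The stabilizer therefore has order $2^k$, and $\ell\alpha$ has at least $3^k$ conjugates. ∎

**Remark 2.** The pooled stream in Theorem 3 has $n=2^{|J|}$ phases. The degree of $L$ can thus be exponential in $n$, while Theorem 1 still gives a representation of polynomial size. The example also shows that no version of Theorem 1 can use $o(n)$ variables.

**Remark 3.** Some assumption on the distributions is needed even for one stream. For the D/M/1 queue, Proposition 1 gives $\rho=L(1-e^{-1/L})$. This function is transcendental, so Lemma 7 excludes an exact MISOCP of any size. In this case (5) is a single exponential-cone constraint.

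# 7 Concluding remarks

The absence of a delay formula does not prevent exact conic modeling of single-server facilities. Every MAP/PH/1 queue has a rational SOC representation of polynomial size, and these representations combine with location, assignment and continuous capacity decisions. Pooling many different independent streams is a real obstacle, since it forces exponential size already for Erlang-2 demand.

The general construction uses many auxiliary variables and long coefficients, and it has not been tested numerically. It would be useful to find formulations as small as those of Section 4 for wider classes of service times. Two theoretical questions also remain. The first is whether the number of cones in Theorem 1 can be bounded by a polynomial in the number of phases alone, independently of the bit length of the rates. The second is how the size of the best approximate formulation in Case 3 depends on the required accuracy.
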